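# Infeasibility Measures and Optimal Uniform Convergence Orders under Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penalty-SQP methods converge quadratically to regular infeasible stationary points. We determine how much of this rate survives when regularity is replaced by quadratic growth and the constants must be independent of the problem size and of the active constraints. For the $\ell_p$ measure of infeasibility with $1<p\le 2$, the optimal local R-order is $p$ among methods that evaluate one Hessian of the Lagrangian per iteration, and a trust region penalty-SQP method attains it. For $p=1$, no such method is uniformly faster than linear. If all constraint Hessians are evaluated, the optimal order is $\min\{2,3p/2\}$ for $1\le p\le2$. The lower bounds also hold for randomized algorithms, on problems whose size grows with the required accuracy.

## 1 Introduction

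An algorithm applied to an infeasible nonlinear program should find a point of locally least constraint violation, and it should do so quickly. Byrd, Curtis and Nocedal [5] showed that a penalty sequential quadratic programming (SQP) method converges quadratically to such a point if its penalty parameter decreases fast enough. They measure violation in the $\ell_1$ norm. They assume linear independence of the active gradients, strict complementarity and second-order sufficiency. Related guarantees were later obtained for a two-phase method [3], for an interior point method [7], and for piecewise linear-quadratic composite problems [4].

The neighborhood and rate constant in [5] depend on the margins by which these assumptions hold. For Newton's method without constraints, they depend only on growth and smoothness. This paper asks whether infeasibility detection admits a guarantee of the second kind. The answer turns on the choice of the infeasibility measure.

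We consider the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)\le 0, \tag{1.1}$$

where $c:\mathbb R^n\to\mathbb R^t$, together with the measure

$$v(x)=h(c(x)),\qquad h(z)=\|z^+\|_p^p=\sum_i\max\{z_i,0\}^p,\qquad 1\le p\le 2. \tag{1.2}$$

Suppose that $c$ has Lipschitz second derivatives, that $v$ grows quadratically about a local minimizer $\hat x$ with $v(\hat x)>0$, and that the starting point is close to $\hat x$. We prove that the worst-case number of evaluations needed to locate $\hat x$ within distance $\epsilon$ is as follows (Theorem 5.3).

| | One Hessian of the Lagrangian | All constraint Hessians |
|---|---|---|
| $p=1$ | $\Omega(\log\frac1\epsilon)$, tight for convex $v$ | $\log_{3/2}\log\frac1\epsilon+O(1)$ |
| $1<p<4/3$ | $\log_p\log\frac1\epsilon+O(1)$ | $\log_{3p/2}\log\frac1\epsilon+O(1)$ |
| $4/3\le p\le2$ | $\log_p\log\frac1\epsilon+O(1)$ | $\log_2\log\frac1\epsilon+O(1)$ |

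The setting of [5] is the upper left entry. That lower bound holds on problems with quadratic constraints that satisfy all the assumptions of [5]. Hence no penalty update, Hessian approximation or use of past iterates makes the quadratic rate uniform. With the same derivative information, a uniform quadratic rate is possible in this range only for $p=2$. With all constraint Hessians, it is possible exactly when $p\ge4/3$.

The closest upper bound is due to Anitescu [1], who obtained order $3/2$ for a method with quadratic constraint models under quadratic growth and the Mangasarian–Fromovitz condition. Our upper bound in the upper right entry is essentially his. Doikov and Nesterov [8] give global rates for such models. Wright [13] showed that SQP can converge linearly at a degenerate solution, and that stabilization restores fast convergence with problem-dependent constants.

Lower bounds of order $\log\log(1/\epsilon)$ are known for smooth minimization [2, 10]. They do not distinguish the superlinear orders in the table. We borrow from those works the technique of hiding a chain of directions from the algorithm. For randomized algorithms we adapt the change-of-measure argument of Simchowitz, El Alaoui and Recht [11].

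Our hard problem depends on $\epsilon$, so the lower bounds do not contradict asymptotic results for a fixed problem. We count evaluations only, and the upper bounds use known constants and global solutions of the subproblems. As in [5], the task is to approach $\hat x$; we do not study other certificates of infeasibility.

Section 2 defines the problem class and the algorithms, and Section 3 proves the upper bounds. Section 4 constructs small hard problems for deterministic algorithms when $p>1$. Section 5 treats randomized algorithms for all $p\in[1,2]$. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $p^*$ is the exponent conjugate to $p$, and $B$ is the closed Euclidean unit ball.

## 2 An Evaluation Framework

We place the starting point at the origin and fix constants $0<\mu\le1\le L$ and $0<\delta\le1/2$. The vector with components $d^T\nabla^2c_i(x)d$ is written $c''(x)[d,d]$.

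**Assumptions 2.1** *The functions $f$ and $c$ are twice continuously differentiable, and there is a point $\hat x$ such that the following hold for all $x,\bar x\in B$ and $d\in\mathbb R^n$.*

*(a) (Smoothness) $\|\nabla f(x)\|\le L$, $\|\nabla^2f(x)\|\le L$, and*

$$\|c''(x)[d,d]\|_p\le L\|d\|^2,\qquad \|(c''(x)-c''(\bar x))[d,d]\|_p\le L\|x-\bar x\|\|d\|^2 .$$

*(b) (Local Infeasibility) $\|\hat x\|\le\delta$ and $0<v(\hat x)\le L$.*

*(c) (Quadratic Growth) $v(x)\ge v(\hat x)+\mu\|x-\hat x\|^2$.*

We distinguish two kinds of evaluation.

- A *Lagrangian evaluation* at $(x,\lambda)\in\mathbb R^n\times\mathbb R^t$ returns $f$, $\nabla f$, $\nabla^2f$, $c$, the Jacobian $c'$, and the matrix $\sum_i\lambda_i\nabla^2c_i$, all at $x$. This is the information used in one step of the local analysis of [5].
- A *full evaluation* also returns every $\nabla^2c_i(x)$.

We associate with them the orders

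$$\omega=p\quad\text{(Lagrangian)},\qquad \omega=\min\{2,3p/2\}\quad\text{(full)}. \tag{2.1}$$

An *algorithm* knows $n,t,p,\mu,L,\delta$. It chooses its $k$th query $(x_k,\lambda_k)$ as a measurable function of a random seed and the first $k-1$ answers. Let $\mathcal K_{\rm Lag}(\epsilon)$ be the least $k$ for which some algorithm using Lagrangian evaluations achieves $\|x_k-\hat x\|\le\epsilon$ with probability at least $1/2$ on every problem, of any size, that satisfies Assumptions 2.1. Define $\mathcal K_{\rm full}(\epsilon)$ in the same way.

The upper bounds come from a model of the penalty function $\rho_kf+v$. With $d=x-x_k$, let

$$q_k(x)=\rho_kF_k(x)+Q_k(x)+h(T_k(x)),\qquad F_k(x)=\nabla f(x_k)^Td+\tfrac12d^T\nabla^2f(x_k)d .$$

The Lagrangian variant uses

$$T_k(x)=c(x_k)+c'(x_k)d,\qquad Q_k(x)=\tfrac12\lambda_k^Tc''(x_k)[d,d].$$

This is the penalty-SQP model of [5] with each violation raised to the power $p$. The full variant takes $T_k$ to be the second-order Taylor polynomial of $c$ at $x_k$, and $Q_k=0$.

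**Algorithm A: Trust Region Penalty Method**

Given $M\ge1$, set $x_1=0$, $\lambda_1=0$, $\Delta_1=\delta$, $\Delta_2=M\delta$, and $\Delta_{k+1}=M\Delta_k^\omega$ for $k\ge2$.

For $k=1,2,\dots$:

1. Choose any $\rho_k\in[0,\Delta_k^\omega]$.
2. Let $x_{k+1}$ minimize $q_k$ over $\Omega_k=\{x\in B:\|x-x_k\|\le\Delta_k\}$.
3. In the Lagrangian variant, which we use only for $p>1$, set $\lambda_{k+1}=\nabla h(T_k(x_{k+1}))$.

The subproblem in Step 2 is convex whenever $f$ and the $c_i$ are convex.

## 3 Fast Convergence without Regularity

Assumptions 2.1 hold throughout this section, and $C$ denotes constants that depend only on $\mu$ and $L$. The plan is to show that an error $\xi$ in the constraint model moves the minimizer by $O(\xi^{p/2})$. Linear models have $\xi=O(\Delta_k^2)$ and quadratic models have $\xi=O(\Delta_k^3)$, which explains the orders $p$ and $3p/2$.

Write $\hat c=c(\hat x)$. Since $h$ is finite and convex and $\hat x$ is a local minimizer of $h\circ c$, there is a multiplier $\hat\lambda\in\partial h(\hat c)$ with $c'(\hat x)^T\hat\lambda=0$; see [4, Theorem 3.1]. It satisfies $\|\hat\lambda\|_{p^*}\le p\,v(\hat x)^{1-1/p}\le2L$. Define

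$$D(z)=h(z)-h(\hat c)-\hat\lambda^T(z-\hat c),\qquad \ell(x)=\hat\lambda^T(c(x)-\hat c).$$

The function $D$ is convex and nonnegative. For $x\in B$,

$$v(x)-v(\hat x)=D(c(x))+\ell(x),\qquad|\ell(x)|\le L^2\|x-\hat x\|^2. \tag{3.1}$$

Our first result takes the place of active set identification.

**Lemma 3.1** *For all $z,e\in\mathbb R^t$ and $\alpha\in(0,1]$,*

$$D(z+e)\le(1+\alpha)D(z)+\frac2\alpha\|e\|_p^p. \tag{3.2}$$

*If $\Delta>0$, $D(z)\le\Delta^2$ and $\lambda\in\partial h(z)$, then $\|\lambda-\hat\lambda\|_{p^*}\le3\Delta^{2-2/p}$.*

**Proof.** For real $a,b$ and $1\le p\le2$, Clarkson's inequality [6] states that $|a+b|^p+|a-b|^p\le2|a|^p+2|b|^p$. Since $(z\pm e)^+\le|z^+\pm e|$ componentwise, it gives

$$h(z+e)+h(z-e)\le2h(z)+2\|e\|_p^p .$$

The same inequality holds for $D$, which differs from $h$ by an affine function. As $D(z-e)\ge0$, we obtain (3.2) for $\alpha=1$. For general $\alpha$, convexity yields

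$$D(z+e)\le(1-\alpha)D(z)+\alpha D(z+e/\alpha)\le(1+\alpha)D(z)+2\alpha^{1-p}\|e\|_p^p,$$

which implies (3.2). Finally,

$$(\lambda-\hat\lambda)^Te\le D(z+e)-D(z)\le\Delta^2+2\|e\|_p^p .$$

Maximizing over $\|e\|_p=\Delta^{2/p}$ proves the last claim. □

We next estimate the effect of one step.

**Lemma 3.2** *Suppose that $\hat x\in\Omega_k$, that $\|T_k-c\|_p\le\xi$ on $\Omega_k$, and that*

$$H_k=\rho_kF_k+Q_k+\hat\lambda^T(T_k-c)$$

*is $\Gamma$-Lipschitz on $\Omega_k$. Then*

$$\|x_{k+1}-\hat x\|^2+D(T_k(x_{k+1}))\le C(\xi^p+\Gamma^2). \tag{3.3}$$

**Proof.** Put $s=\|x_{k+1}-\hat x\|$ and $z=T_k(x_{k+1})$. Up to a constant, $q_k=D\circ T_k+\ell+H_k$. By (3.2), $D(T_k(\hat x))\le2\xi^p$. Thus $q_k(x_{k+1})\le q_k(\hat x)$ gives

$$D(z)+\ell(x_{k+1})\le2\xi^p+\Gamma s. \tag{3.4}$$

Take $\alpha=\mu/(2L^2)$. Quadratic growth, (3.1), (3.2) and (3.4) imply

$$\begin{aligned}\mu s^2&\le(1+\alpha)\big(D(z)+\ell(x_{k+1})\big)-\alpha\ell(x_{k+1})+2\xi^p/\alpha\\&\le4\xi^p+2\Gamma s+\tfrac12\mu s^2+2\xi^p/\alpha .\end{aligned}$$

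Hence $s^2\le C(\xi^p+\Gamma^2)$. By (3.4) we also have $D(z)\le2\xi^p+\Gamma s+L^2s^2$, and (3.3) follows. □

We can now prove the upper bound.

**Theorem 3.3** *Suppose that $\omega>1$ in (2.1). There are constants $M$ and $\delta_0>0$, depending only on $p,\mu,L$, such that under Assumptions 2.1 with $\delta\le\delta_0$, Algorithm A satisfies*

$$\|x_k-\hat x\|\le\Delta_k\le2^{-\omega^{k-2}},\qquad k\ge2 .$$

**Proof.** Assume for now that every $\Delta_k\le1$. We show by induction that $\|x_k-\hat x\|\le\Delta_k$ and, in the Lagrangian variant with $k\ge2$, that

$$\|\lambda_k-\hat\lambda\|_{p^*}\le3\Delta_k^{2-2/p}. \tag{3.5}$$

The claim for $k=1$ is Assumption 2.1(b).

In the full variant, Taylor's theorem shows that Lemma 3.2 applies with

$$\xi=\tfrac16L\Delta_k^3,\qquad\Gamma=2L\rho_k+L^2\Delta_k^2 .$$

In the Lagrangian variant, $H_k$ is the corresponding function of the full variant plus $\frac12(\lambda_k-\hat\lambda)^Tc''(x_k)[d,d]$. The lemma then applies with

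$$\xi=\tfrac12L\Delta_k^2,\qquad\Gamma=2L\rho_k+L^2\Delta_k^2+L\|\lambda_k-\hat\lambda\|_{p^*}\Delta_k .$$

For $k\ge2$, (3.5) bounds the last term by $3L\Delta_k^{3-2/p}$. This is at most $3L\Delta_k^p$, because $3-2/p-p=(p-1)(2-p)/p\ge0$.

In both variants, the right side of (3.3) is therefore at most $C\Delta_1^2$ for $k=1$ and at most $C\Delta_k^{2\omega}$ for $k\ge2$. Choose $M^2\ge C$. Then the left side of (3.3) is at most $\Delta_{k+1}^2$, and Lemma 3.1 completes the induction.

Finally, choose $\delta_0$ so that $M^{\omega/(\omega-1)}\delta_0\le1/2$. The recursion for the radii gives $M^{1/(\omega-1)}\Delta_k\le2^{-\omega^{k-2}}$ for $k\ge2$. In particular, all radii are at most one. □

The remaining case is $p=1$ with Lagrangian evaluations. When $v$ is convex it is covered by a standard argument for the prox-linear method; compare [9].

**Lemma 3.4** *Let $p=1$. On problems that satisfy Assumptions 2.1 and have $v$ convex on $B$, distance $\epsilon$ can be reached in $O(\log(1/\epsilon))$ Lagrangian evaluations.*

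**Proof.** Start at $x_1=0$, and let $x_{k+1}$ minimize $h(c(x_k)+c'(x_k)d)+\frac L2\|d\|^2$ over $x=x_k+d\in B$. Then

$$v(x_{k+1})\le v(x)+L\|x-x_k\|^2\qquad\text{for all }x\in B.$$

The choice $x=\hat x$ gives $v(x_2)-v(\hat x)\le L\delta^2$. The choice $x=x_k+\frac\mu{2L}(\hat x-x_k)$, with convexity and quadratic growth, shows that each step multiplies $v(x_k)-v(\hat x)$ by at most $1-\mu/(4L)$. Quadratic growth converts this into a bound on the distance. □

## 4 Lower Bounds for Deterministic Algorithms

Our hard problems have variables $x=(y_1,\dots,y_K)$ with blocks $y_j\in\mathbb R^{N_j}$. Each block contains a hidden direction along which $\hat x$ is displaced, and each evaluation reveals only one of these directions. The objective plays no role, so we take $f=0$.

The following lemma verifies Assumptions 2.1 for all the problems we use.

**Lemma 4.1** *Let $c=(c_0,\tilde c)$, where $c_0(x)=1+\frac12\|x\|^2+\psi(x)$ and $\tilde c$ may be absent. Suppose that $\psi$ and $\tilde c$ each satisfy the two displayed bounds of Assumption 2.1(a) with constant $1/4$, and that*

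$$\psi(0)=0,\qquad\|\nabla\psi(0)\|\le\delta/8,\qquad h(\tilde c(0))\le\delta^2/16 .$$

*Then Assumptions 2.1 hold with $\mu=1/4$ and $L=2$, and $\nabla^2(\hat\lambda^Tc)\succeq\frac12I$ on $B$. If $p=1$, then $v$ is convex on $B$.*

*If two such constraint maps differ on $B$ by at most $\zeta\le1/4$ in the $\ell_p$ norm, their minimizers are within distance $\sqrt{32\zeta}$.*

**Proof.** On $B$ we have

$$c_0(x)\ge1-\tfrac\delta8\|x\|+\tfrac38\|x\|^2\ge1-\delta^2/96 .$$

Let $\hat x$ minimize $v$ over $B$. Then $v(\hat x)\le v(0)\le1+\delta^2/16$, whereas $v(x)\ge1+\delta^2/4$ when $\delta\le\|x\|\le1$. Hence $\|\hat x\|<\delta$. Moreover,

$$h(\tilde c(\hat x))\le1+\delta^2/16-(1-\delta^2/96)^2\le1/48,$$

so $\|\tilde c(\hat x)^+\|_p\le1/6$.

A multiplier $\hat\lambda=(\hat\lambda_0,\tilde\lambda)$ at $\hat x$ therefore satisfies

$$\hat\lambda_0=p\,c_0(\hat x)^{p-1}\ge p\,2^{1-p}\ge1,\qquad\|\tilde\lambda\|_{p^*}\le p\,6^{1-p}\le1 .$$

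Thus $\nabla^2(\hat\lambda^Tc)\succeq(\frac34-\frac14)I$ on $B$. It follows that $v(x)-v(\hat x)\ge\ell(x)\ge\frac14\|x-\hat x\|^2$. The bounds involving $L$ are immediate. If $p=1$, then on $B$ the function $v$ is the maximum of the convex functions $c_0+\lambda^T\tilde c$ with $0\le\lambda_i\le1$.

Let $\bar x$ be the minimizer for a second constraint map. The map $z\mapsto\|z^+\|_p$ is 1-Lipschitz, so

$$v(\bar x)^{1/p}\le v(\hat x)^{1/p}+2\zeta\le2 .$$

Hence $\frac14\|\bar x-\hat x\|^2\le v(\bar x)-v(\hat x)\le8\zeta$. □

We now define the chains. Fix numbers $\theta>0$ and $\kappa_j\ge1$. The hidden data are vectors $b_j,w_j\in\mathbb R^{N_j}$ such that

$$\|b_j\|_p=\|w_j\|_{p^*}=w_j^Tb_j=1,\qquad\|b_j\|\le\theta,\qquad\|w_j\|\le\kappa_j/\theta. \tag{4.1}$$

Put $u_j=w_j/\|w_j\|$, $s_j(x)=u_j^Ty_j$ and $s_0\equiv\delta$. The following numbers do not depend on the hidden data:

$$\beta=\frac1{100},\quad r_0=\delta,\quad R_j=\frac\beta4r_{j-1}^\omega,\quad r_j=\frac{R_j}{2\kappa_j},\quad a_j=\frac{\theta\,r_{j-1}^m}{R_j}. \tag{4.2}$$

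Here $m\in\{2,3\}$. The *chain of degree $m$* is the problem of Lemma 4.1 with $\psi=0$ and

$$\tilde c=(\beta G,-\beta G),\qquad G_j(x)=a_jy_j-s_{j-1}(x)^m\,b_j,\qquad j=1,\dots,K. \tag{4.3}$$

The *smooth chain* has the single constraint $c_0$, with

$$\psi(x)=-\beta\sum_{j=1}^Ks_{j-1}(x)^2s_j(x). \tag{4.4}$$

We use these problems as follows:

- for Lagrangian evaluations, (4.3) with $m=2$;
- for full evaluations and $p\le4/3$, (4.3) with $m=3$;
- for full evaluations and $p>4/3$, (4.4).

Thus $\omega=mp/2$ for (4.3), and $\omega=2$ for (4.4).

The hypotheses of Lemma 4.1 hold with room to spare. In (4.3), the second derivative of $\tilde c$ on $B$ and its Lipschitz constant are at most $12\beta<1/8$, and $\|\tilde c(0)^+\|_p=\beta\delta^m$. In (4.4), the corresponding bounds for $\psi$ are $6\beta$, and $\|\nabla\psi(0)\|=\beta\delta^2$.

**Lemma 4.2** *The minimizer of each chain satisfies $s_j(\hat x)\ge r_j$ for $j=0,\dots,K$.*

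**Proof.** We use induction on $j$. The case $j=0$ holds by definition.

For the smooth chain, $\nabla c_0(\hat x)=0$ gives $s_j(1-2\beta s_{j+1})=\beta s_{j-1}^2$ at $\hat x$, where $s_{K+1}=0$. Hence $s_j(\hat x)\ge\beta r_{j-1}^2/2\ge r_j$.

For (4.3) we have $v=c_0^p+\beta^p\sum_i\|G_i\|_p^p$. Let $\sigma=s_{j-1}(\hat x)^m\ge r_{j-1}^m$, and compare $\hat x$ with

$$\bar x=(\hat y_1,\dots,\hat y_{j-1},(R_j/\theta)b_j,0,\dots,0)\in B .$$

Since $c_0(\bar x)\le c_0(\hat x)+R_j^2/2$ and $c_0\le3/2$ on $B$, passing to $\bar x$ increases $c_0^p$ by at most $3R_j^2/2$. The blocks $G_i$ with $i<j$ are unchanged. We also have

$$G_j(\bar x)=(r_{j-1}^m-\sigma)b_j,\qquad\|G_{j+1}(\bar x)\|_p\le R_j^m\quad(j<K),$$

and all later blocks vanish at $\bar x$. As $mp\ge2$, the inequality $v(\hat x)\le v(\bar x)$ implies

$$\beta^p\|G_j(\hat x)\|_p^p\le\beta^p(\sigma-r_{j-1}^m)^p+2R_j^2. \tag{4.5}$$

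Suppose that $w_j^T\hat y_j<R_j/(2\theta)$. Then

$$\|G_j(\hat x)\|_p\ge-w_j^TG_j(\hat x)>(\sigma-r_{j-1}^m)+\tfrac12r_{j-1}^m .$$

Using $(a+b)^p\ge a^p+b^p$ for $a,b\ge0$ in (4.5), we find

$$(\beta/2)^p\,r_{j-1}^{mp}<2R_j^2=\tfrac18\beta^2r_{j-1}^{mp}.$$

This is impossible, because $(\beta/2)^p\ge\beta^2/4$. Therefore $w_j^T\hat y_j\ge R_j/(2\theta)$, and (4.1) gives $s_j(\hat x)\ge R_j/(2\kappa_j)=r_j$. □

It remains to hide the chain. We need $w_j$ orthogonal to the primal queries and $b_j$ orthogonal to the multiplier queries, while (4.1) ties the two vectors together nonlinearly. A topological argument meets both requirements.

**Theorem 4.3** *Let $1<p\le2$, $0<\delta\le1/2$ and $K\ge1$. For every deterministic algorithm there is a problem satisfying Assumptions 2.1, with $\mu=1/4$ and $L=2$, on which*

$$\|x_k-\hat x\|\ge\exp(-C\omega^k),\qquad k=1,\dots,K .$$

*Here $\omega$ is given by (2.1), and $C$ depends only on $p$ and $\delta$. The problem has $n=K^2+2K$ variables and at most $2n+1$ constraints. These have degree at most two for Lagrangian evaluations and at most three for full evaluations.*

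**Proof.** Take $N_j=2j+1$, $\theta=1$ and $\kappa_j=\sqrt{2j+1}$. For $\|b\|_p=1$, define $w(b)_i=\operatorname{sign}(b_i)|b_i|^{p-1}$. The pair $(b,w(b))$ satisfies (4.1), and $w(\cdot)$ is odd and continuous.

Let $y_j^i$ be the $j$th block of $x_i$. For Lagrangian evaluations, let $\nu_j^i$ be the difference between the parts of $\lambda_i$ that belong to $\beta G_j$ and $-\beta G_j$. For full evaluations, put $\nu_j^i=0$.

After receiving query $k$, consider the map

$$b\mapsto\big(w(b)^Ty_k^i,\ b^T\nu_k^i\big)_{i=1}^k$$

from the $\ell_p$ unit sphere of $\mathbb R^{2k+1}$ to $\mathbb R^{2k}$. By the Borsuk–Ulam theorem, every odd continuous map between these spaces has a zero. Let $b_k$ be such a zero, and let $w_k=w(b_k)$.

We claim that query $k$ can now be answered without knowing the later vectors. By their construction, $s_j(x_k)=0$ and $b_j^T\nu_j^k=0$ for every $j\ge k$. Consider a hidden term with index $j>k$.

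- The terms $s_{j-1}^3b_j$ and $s_{j-1}^2s_j$ vanish at $x_k$ with their first two derivatives.
- The term $s_{j-1}^2b_j$ vanishes at $x_k$ with its first derivative. Its contribution to the Hessian of the Lagrangian is a multiple of $b_j^T\nu_j^k=0$.

All answers are thus consistent with the final problem. By Lemma 4.2,

$$\|x_k-\hat x\|\ge s_k(\hat x)-s_k(x_k)\ge r_k .$$

Finally, (4.2) gives

$$\omega^{-k}\log\frac1{r_k}=\log\frac1\delta+\sum_{j=1}^k\omega^{-j}\log(800\kappa_j), \tag{4.6}$$

which is bounded because $\omega>1$. □

## 5 Lower Bounds for Randomized Algorithms

The preceding proof relies on exact orthogonality, which a random query would destroy. We repair it by adding small Gaussian noise to the coefficients of the problem. The noise is drawn once, and all evaluations remain exact. This argument covers $p=1$ as well, but it needs much larger problems.

Take $N_j=N$ for all $j$. Let $u_1,\dots,u_K$ be independent and uniform on $\{\pm N^{-1/2}\}^N$. Then (4.1) holds with

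$$\theta=N^{1/2-1/p},\qquad\kappa_j=1,\qquad b_j=\theta u_j,\qquad w_j=u_j/\theta .$$

Fix a unit vector $u_0$ and put $y_0=\delta u_0$. For $\eta\in(0,1]$, define the tensors

$$A_j=u_j\otimes u_{j-1}^{\otimes m}+\frac\eta{\sqrt N}\,\Xi_j,\qquad j=1,\dots,K, \tag{5.1}$$

where all entries of the $\Xi_j$ are independent standard Gaussians. We take $m=2$ for the smooth chain. The *noisy chains* replace (4.3) and (4.4) by

$$G_j=a_jy_j-\theta A_j[\,\cdot\,,y_{j-1},\dots,y_{j-1}],\qquad\psi=-\beta\sum_jA_j[y_j,y_{j-1},y_{j-1}],$$

respectively. Setting $\eta=0$ recovers the original chains.

For $j\ge1$, let $U_j^k$ be the span of the vectors $y_j^i,\nu_j^i$ with $i\le k$, defined as in Theorem 4.3. Its dimension is at most $2k$. Let $\Pi_j^k$ be the orthogonal projection onto it, and put

$$\pi_j^k=N\|\Pi_j^ku_j\|^2,\qquad\tau_k=(128K^2/\eta^2)^k .$$

**Lemma 5.1** *For any algorithm applied to the corresponding noisy chain, with probability at least $7/8$ we have $\pi_j^k\le\tau_k$ for all $1\le k\le j\le K$.*

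**Proof.** We may condition on the seed. Put $U_0^k=\operatorname{span}\{u_0\}$. For $k\ge1$, let $V_j^k$ be the orthogonal complement of

$$(U_j^k)^\perp\otimes\big((U_{j-1}^k)^\perp\big)^{\otimes m}$$

in the space of tensors, and let $V_j^0=\{0\}$.

Every occurrence of $A_j$ in the answer to query $k$ has at least one slot filled by a vector from the corresponding space $U_j^k$ or $U_{j-1}^k$. In the Hessian of the Lagrangian, that vector is $\nu_j^k$. Elsewhere it is $y_0$ or a block of $x_k$. Hence the first $k$ answers are determined by the projections of the $A_j$ onto the $V_j^k$. We call the record of these projections, through round $k$, the $k$th *transcript*.

Let $\mathcal G_k$ be the event that $\pi_j^k\le\tau_k$ for all $j\ge k$, and let $\mathcal G_0$ be the sure event. Fix $j\ge k\ge1$ and set

$$\mathcal F=\mathcal G_{k-1}\cap\{\pi_j^k>\tau_k\}.$$

This event is determined by $u=(u_1,\dots,u_K)$ and transcript $k-1$.

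Let $\mathbb P$ be the true law. Let $\mathbb Q$ be the law obtained by deleting the rank-one terms from $A_j$ and, if $j<K$, from $A_{j+1}$. Under $\mathbb Q$, the vector $u_j$ is independent of $U_j^k$. Hoeffding's inequality gives probability at most $2e^{-a^2/2}$ to the event $\sqrt N|e^Tu_j|>a$, for any fixed unit vector $e$. Applying it to an orthonormal basis of $U_j^k$, we obtain

$$\mathbb Q(\mathcal F)\le4k\exp(-\tau_k/(4k)). \tag{5.2}$$

Now condition on $u$. Let $Z$ be the list of tensors, centered at its mean under $\mathbb Q$ and multiplied by $\sqrt N/\eta$. Under $\mathbb Q$ it is a standard Gaussian vector. Under $\mathbb P$ it is shifted by a vector $S$, which consists of the deleted terms multiplied by $\sqrt N/\eta$.

Let $P$ be the orthogonal projection onto $\bigoplus_iV_i^{k-1}$. If $k=1$, then $P=0$. If $k\ge2$, the squared norm of the projection of $u_i\otimes u_{i-1}^{\otimes m}$ onto $V_i^{k-1}$, for $i\ge j$, is

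$$1-\Big(1-\frac{\pi_i^{k-1}}N\Big)\Big(1-\frac{\pi_{i-1}^{k-1}}N\Big)^m\le\frac{\pi_i^{k-1}+m\,\pi_{i-1}^{k-1}}N .$$

Since $j-1\ge k-1$ and $m\le3$, it follows that

$$\|PS\|^2\le8\tau_{k-1}/\eta^2\quad\text{on }\mathcal F. \tag{5.3}$$

Each round reveals the projection of $Z$ onto a subspace determined by earlier rounds. By induction, under $\mathbb Q$ and given transcript $k-1$, the vector $(I-P)Z$ is standard Gaussian on the range of $I-P$. Averaging the likelihood ratio $\exp(\langle Z,S\rangle-\frac12\|S\|^2)$ over this component shows that the likelihood ratio of the transcript is

$$\Lambda(S)=\exp\big(\langle Z,PS\rangle-\tfrac12\|PS\|^2\big).$$

The same computation gives $\mathbb E_{\mathbb Q}\Lambda(2S)=1$. Moreover, $\Lambda(S)^2=\Lambda(2S)e^{\|PS\|^2}$.

We now average over $u$ and use the Cauchy–Schwarz inequality with (5.2) and (5.3):

$$\mathbb P(\mathcal F)=\mathbb E_{\mathbb Q}[1_{\mathcal F}\Lambda(S)]\le2\sqrt k\,\exp\Big(-\frac{\tau_k}{8k}+\frac{4\tau_{k-1}}{\eta^2}\Big)\le2\sqrt K\,e^{-12K}.$$

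If the conclusion of the lemma fails, one of at most $K^2$ such events occurs. Their total probability is less than $1/8$. □

The thresholds $\tau_k$ do not depend on $N$. For large $N$, the queries are therefore nearly orthogonal to the hidden directions.

**Theorem 5.2** *Let $1\le p\le2$, $0<\delta\le1/2$ and $K\ge1$. With $\omega$ as in (2.1), put $r_0=\delta$ and $r_k=r_{k-1}^\omega/800$. For every randomized algorithm there is a problem satisfying Assumptions 2.1, with $\mu=1/4$ and $L=2$, on which*

$$\mathbb P\big(\|x_k-\hat x\|\ge r_k/2\ \text{ for }k=1,\dots,K\big)\ge3/4 .$$

*The constraints have the degrees stated in Theorem 4.3, and $\log(n+t)=O(K\log(K/r_K))$. If $p=1$, then $v$ is convex on $B$.*

**Proof.** We first bound the noise. The unit sphere of $\mathbb R^N$ has a $1/8$-net with at most $17^N$ points. The norm of a multilinear form with at most four slots is at most twice its largest absolute value on this net. Hence $\Xi_j$ has multilinear norm at most $12\sqrt N$, except with probability at most $2\cdot17^{4N}e^{-18N}\le e^{-N}$.

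Suppose that these bounds hold for all $j$. Since $\theta\|z\|_p\le\|z\|$ on $\mathbb R^N$, the noise changes $c$ and its first three derivatives on $B$ by at most $C_1K\eta$. Here arguments are measured in the Euclidean norm, values are measured in the $\ell_p$ norm, and $C_1\ge1$ is an absolute constant. Choose

$$\zeta=\frac{r_K^2}{512},\qquad\eta=\frac\zeta{2C_1K},\qquad N=\Big\lceil\frac{16\tau_K}{r_K^2}\Big\rceil .$$

The change is then at most $\zeta/2$. Since $\zeta\le\delta^2/512$, the noisy chain satisfies the hypotheses of Lemma 4.1. Its minimizer $\hat x$ is within $\sqrt{32\zeta}=r_K/4$ of the minimizer $x^\circ$ of the noiseless chain.

Suppose also that the conclusion of Lemma 5.1 holds, so that $\|\Pi_k^ku_k\|\le r_K/4$. The vector $(I-\Pi_k^k)u_k$ has norm at most one and is orthogonal to $y_k^k$. By Lemma 4.2 and $\|x^\circ\|\le1$,

$$\|x_k-x^\circ\|\ge\big((I-\Pi_k^k)u_k\big)^Ty_k^\circ\ge r_k-r_K/4 .$$

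Therefore $\|x_k-\hat x\|\ge r_k/2$ for every $k\le K$.

Both suppositions hold with probability at least $7/8-Ke^{-N}\ge3/4$, taken over the problem and the seed. Some fixed problem therefore satisfies the noise bounds and has the stated property with probability at least $3/4$ over the seed. The size estimate follows from the choice of $N$. □

We are now in a position to state the main result.

**Theorem 5.3** *Fix $p\in[1,2]$, $\mu\in(0,1/4]$ and $L\ge2$, and let $\delta>0$ be sufficiently small in terms of these constants. As $\epsilon\to0$,*

$$\mathcal K_{\rm full}(\epsilon)=\frac{\log\log(1/\epsilon)}{\log\min\{2,3p/2\}}+O(1),$$

*and, if $p>1$,*

$$\mathcal K_{\rm Lag}(\epsilon)=\frac{\log\log(1/\epsilon)}{\log p}+O(1).$$

*If $p=1$, then $\mathcal K_{\rm Lag}(\epsilon)=\Omega(\log(1/\epsilon))$, and the complexity is $\Theta(\log(1/\epsilon))$ on the subclass where $v$ is convex on $B$. All implied constants depend only on $p,\mu,L,\delta$.*

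**Proof.** The upper bounds are Theorem 3.3 and Lemma 3.4. If an algorithm reaches distance $\epsilon$ at query $K$ with probability at least $1/2$ on every problem, then Theorem 5.2 forces $\epsilon\ge r_K/2$. For $\omega>1$, equation (4.6) with $\kappa_j=1$ gives $r_K\ge\exp(-C\omega^K)$. For $\omega=1$, we have $r_K=\delta\,800^{-K}$. Solving for $K$ gives the lower bounds. □

Thus, whenever $\omega>1$, Algorithm A is optimal up to a bounded number of evaluations, even among randomized methods.

### 5.1 A Special Case: The $\ell_1$ Measure

We close by showing that, for $p=1$, the lower bounds hold under the hypotheses of [5] and apply to its stopping test. For $\lambda\in[0,1]^t$, that test uses the residual

$$E(x,\lambda)=\|c'(x)^T\lambda\|_1+v(x)-\lambda^Tc(x),$$

which is [5, (4.2)] with $\rho=0$.

**Corollary 5.4** *Let $p=1$. The problem in Theorem 5.2 can be chosen so that, at $\hat x$, the active gradients are linearly independent, their multipliers lie in $(0,1)$, and the Hessian of the Lagrangian is positive definite. On this problem, $x\in B$ and $E(x,\lambda)\le1/4$ imply $\|x-\hat x\|^2\le8E(x,\lambda)$.*

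**Proof.** We use a genericity argument of the kind in [12]. Replace $\psi$ by $\psi-e_0^Tx$ and $\tilde c$ by $\tilde c-e$. Here $(e_0,e)$ is independent of everything else and uniform on the set $\|e_0\|+\|e\|_1\le\zeta/2$. Treating $(e_0,e)$ as part of the seed leaves Lemma 5.1 unchanged. The total perturbation is at most $\zeta$, so the proof of Theorem 5.2 still applies.

Fix the tensors. For disjoint sets $\mathcal A,\mathcal V$ of indices of $\tilde c$, use the constraints before this last perturbation to define

$$\Phi(x,\lambda_{\mathcal A})=\Big(\nabla c_0(x)+\sum_{i\in\mathcal V}\nabla c_i(x)+\sum_{i\in\mathcal A}\lambda_i\nabla c_i(x),\ \ c_{\mathcal A}(x)\Big).$$

This is a smooth map of $\mathbb R^{n+|\mathcal A|}$ into itself. By Sard's theorem, its critical values form a null set. The images of the hyperplanes $\lambda_i=0$ and $\lambda_i=1$ are also null. Almost surely, $(e_0,e_{\mathcal A})$ avoids these sets for every choice of $\mathcal A$ and $\mathcal V$.

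For the active and violated sets of the perturbed problem at $\hat x$, we have $\Phi(\hat x,\hat\lambda_{\mathcal A})=(e_0,e_{\mathcal A})$. Thus $c_{\mathcal A}'(\hat x)$ has full row rank, and $0<\hat\lambda_i<1$ for $i\in\mathcal A$. Positive definiteness was shown in Lemma 4.1.

For the last claim, note that $(1-\lambda_0)c_0(x)\le E(x,\lambda)\le1/4$, so $\lambda_0\ge1/2$. Then $\lambda^Tc$ is convex on $B$, and

$$v(\hat x)\ge\lambda^Tc(\hat x)\ge\lambda^Tc(x)-2\|c'(x)^T\lambda\|\ge v(x)-2E(x,\lambda).$$

Quadratic growth with $\mu=1/4$ completes the proof. □

The quadratic convergence theorem of [5] applies to each of these problems. Nevertheless, every method that uses Lagrangian evaluations needs $\Omega(\log(1/\epsilon))$ of them in the worst case to find a point of $B$ that passes the stopping test with tolerance $\epsilon$. The dependence of that theorem on more than growth and smoothness therefore cannot be removed.
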